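# Multivalid Coverage Conditional on the Prediction Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction sets that keep their coverage level after conditioning on the reported set itself, together with membership in any one of $d$ intersecting groups. Such sets can safely be screened by any rule that looks at them. Calibrating each possible set separately takes a sample that is exponential in the number of labels.

We show that $\widetilde O(d/\varepsilon^2)$ exchangeable examples suffice for undercoverage error $\varepsilon$, for every label space and with no smoothness assumption. Our algorithm merges the test point's set with the sets of calibration points drawn from a randomly tilted distribution. It enlarges the sets of a group-conditional predictor by a factor $\widetilde O(\min\{\varepsilon^{-2},\sqrt d/\varepsilon\})$, which we prove is worst-case optimal up to logarithms. Without groups, we determine the optimal trade-off exactly.

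These guarantees average over the calibration data, as classical conformal guarantees do. We also characterize what is possible conditional on the calibration data. On every distribution, $n$ examples can certify on the order of $n^2$ distinct sets, and all other sets must almost never miss. As a result, a guarantee that takes constantly many examples in the conformal sense can take exponentially many in the PAC sense.

## 1 Introduction

Let $(x,y)$ be a labeled example from a domain $\mathcal X\times\mathcal Y$. A conformal predictor uses a calibration sample to report a set $C\subseteq\mathcal Y$ with $\Pr[y\in C]\ge q$. This is an average, and it can hide poor coverage on some kinds of examples and on some kinds of reports.

Jung, Noarov, Ramalingam and Roth (2023) address both problems in the batch setting. Their sets have the form $\{y:s(x,y)\le f(x)\}$ for a non-conformity score $s$. Their *multivalid* guarantee is
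$$\Pr[y\in C\mid g(x)=1,\ f(x)=\tau]\approx q$$
for each group $g$ in a collection $\mathcal G$ and each threshold $\tau$. Conditioning on $\tau$ is meant to exclude predictors that reach level $q$ by mixing reports that are too large with reports that are too small.

A threshold, however, is only a one-dimensional summary of a report. Split conformal prediction uses a constant threshold, so it is threshold calibrated, yet it may output empty sets. Users see the set. They may act only on singletons, or only on sets that exclude a dangerous diagnosis. The guarantee that protects all such users is
$$\Pr[y\in C\mid g(x)=1,\ C=c]\ \gtrsim\ q\qquad\text{for all groups } g \text{ and sets } c .$$
We call this *set-conditional multivalid coverage*. With $k$ labels there are $2^k$ possible sets, and a typical reported set never appears in the calibration sample. Always reporting $\mathcal Y$ is valid, so the question is how small such sets can be, and how much data they need.

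### 1.1 Our Results

We measure error by the average shortfall of the conditional coverage below $q$ (Definition 2.1). Write $d=|\mathcal G|$.

**Set-Conditional Multivalid Coverage: `DecoyMVP`.** We give a black-box reduction from set-conditional multivalid coverage to ordinary group-conditional coverage. The algorithm reports the union of the test point's set and the sets of $L-1$ calibration points, which we call *decoys*. Uniformly chosen decoys add error $O(1/\sqrt L)$. Decoys drawn from a random linear tilt of the calibration data add error $\widetilde O(\sqrt d/L)$ (Theorem 3.1). Applied to the `BatchGCP` algorithm of Jung et al., this gives error $\varepsilon$ from $\widetilde O(d/\varepsilon^2)$ exchangeable examples. The expected set size grows by a factor
$$\widetilde O\big(\min\{\varepsilon^{-2},\ \sqrt d/\varepsilon\}\big).$$
Neither bound depends on $\mathcal X$, $\mathcal Y$ or the score. No procedure with polynomially many examples can improve this factor by more than logarithms in the worst case (Theorem 4.1).

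**The Exact Trade-off Without Groups: `DecoyCP`.** Suppose the original sets have marginal coverage $1-\alpha_0\ge q$, and we may enlarge them by a factor $L$. For large samples, the minimax error is exactly
$$\varepsilon_L=\frac{q\,\alpha_0}{1+\lambda+\dots+\lambda^{L-1}},\qquad \lambda=\frac{(1-q)(1-\alpha_0)}{q\,\alpha_0}\tag{1}$$
(Theorems 3.2 and 4.2). This equals $q(1-q)/L$ when the original coverage is $q$. With any coverage to spare, it decays exponentially in $L$.

**Training-Conditional Coverage.** Jung et al. give PAC guarantees, which hold for the predictor obtained by fixing the calibration sample. For set-conditional coverage we characterize this setting distribution by distribution (Theorem 5.1). Every valid procedure, however randomized, is matched by a predictor that has $O(n^2)$ fixed sets and is charged for every miss of any other set. Conversely, $n$ examples can certify any such predictor with $\Omega(n^2)$ fixed sets. It follows that constant error and a constant size factor can require $2^{\Omega(k)}$ examples in the PAC sense, where $O(1)$ suffice in the conformal sense (Corollary 5.1).

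**Scope.** Our guarantees are one-sided, and overcoverage is accounted for through set size. Decoys work by withholding information, so they protect a user who sees the set and a group membership, but not one who sees all of $x$. The size factor can be large. Our lower bounds show that this cost belongs to the guarantee.

### 1.2 Additional Related Work

Nontrivial distribution-free coverage conditional on a continuous feature vector is impossible (Vovk, 2012; Lei and Wasserman, 2014; Barber et al., 2021). Multivalid coverage was developed as a relaxation, online by Gupta et al. (2022) and Bastani et al. (2022), and in batch by Jung et al. (2023). Gibbs et al. (2025) and Duchi (2025) sharpen the group-conditional part. Collina et al. (2026) determine the sample complexity of scalar multicalibration, and Noarov and Roth (2026) attain it with deterministic predictors.

Several works condition on part of the report. Angelopoulos et al. (2021) and Feldman et al. (2021) consider its size, and van der Laan and Alaa (2024) a scalar point prediction. Jin and Ren (2025), Gazin et al. (2025) and Solomon et al. (2026) handle a selection rule or informativeness criterion that is specified in advance. Closest to our goal is the online method of Noarov et al. (2023), which conditions on a given finite family of events that may depend on the prediction. Its running time grows with the family, and there are $2^{2^k}$ events determined by the set. Full multiclass calibration would also suffice, but even auditing it takes exponentially many samples (Gopalan et al., 2024). We know of no earlier method that covers all selection rules with a size guarantee and a sample size independent of the label space.

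Our techniques have several precedents. Hiding a record among others underlies $k$-anonymity (Sweeney, 2002) and the shuffle model of privacy (Cheu et al., 2019). The decoy counts in `DecoyCP` are one-sided versions of geometric and uniform privacy noise (Ghosh et al., 2012; Geng and Viswanath, 2016). Hore and Barber (2025) use randomization to obtain coverage conditional on a noisy copy of $x$. Integration by parts against a prior, and the correlation statistic in our lower bound, are in the spirit of tracing attacks (Dwork et al., 2015).

Gupta et al. (2020) showed that distribution-free binary calibration requires discretization. The resampling step in Theorem 5.1 follows Barber (2020). Lee and Barber (2021) found a threshold at support size $n^2$ for inference conditional on $x$. In our problem the procedure designs the conditioning variable itself, and may randomize it.

## 2 Preliminaries

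Fix $q\in(0,1)$ and let $\alpha=1-q$. The size $|c|$ of a set $c\subseteq\mathcal Y$ is given by a measure on $\mathcal Y$. In the lower bounds it is the counting measure. Groups are functions $g:\mathcal X\to\{0,1\}$. There are $d$ of them, and each $x$ belongs to at most $t$, where $1\le t\le d$. We write $u_+=\max(u,0)$ and assume all maps are measurable.

A *procedure* receives calibration points $z_i=(x_i,y_i)$ for $i\le n$, and the features of a test point $z_{n+1}=(x,y)$. It outputs a random set $C$. A *selection rule* is a function $h$ from sets to $[0,1]$, giving the probability that a set is selected. It may depend on the data distribution.

**Definition 2.1.** The *set-conditional error* of a procedure on group $g$ is
$$\mathrm{Err}(g)=\sup_h\ \mathbb E\big[h(C)\,g(x)\,(q-\mathbf 1[y\in C])\big].$$
The expectation is over all the data and the procedure's randomness.

The best rule selects exactly the undercovering sets, so
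$$\mathrm{Err}(g)=\Pr[g(x)=1]\cdot\mathbb E\Big[\big(q-\Pr[y\in C\mid C,\ g(x)=1]\big)_+\ \Big|\ g(x)=1\Big].$$
This is a one-sided $\ell_1$ analogue of the calibration error of Jung et al., with the set in place of the threshold. If $\mathrm{Err}(g)\le\varepsilon$, then every family $\mathcal A$ of sets satisfies
$$\Pr[y\in C\mid C\in\mathcal A,\ g(x)=1]\ \ge\ q-\frac{\varepsilon}{\Pr[C\in\mathcal A,\ g(x)=1]} .$$

**Definition 2.2.** A *base predictor* is a fixed map $x\mapsto B(x)\subseteq\mathcal Y$. A point $z=(x,y)$ is a *hit* if $y\in B(x)$, and a *miss* otherwise. The *residual* and the *deficit* of $B$ on group $g$ are
$$\phi_g(z)=g(x)\,(q-\mathbf 1[y\in B(x)]),\qquad \Delta_g=\mathbb E\Big[\Big(\frac1{n+1}\sum_{i=1}^{n+1}\phi_g(z_i)\Big)_+\Big].$$

The vector $\phi=(\phi_g)_{g\in\mathcal G}$ has entries in $[q-1,q]$ and satisfies $\|\phi(z)\|_2^2\le t$. The deficit concerns group-conditional coverage only. For i.i.d. data on which $B$ covers group $g$ at level at least $q$, Lemma 3.1 below gives $\Delta_g\le 1/(4\sqrt{n+1})$.

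## 3 Algorithms

### 3.1 Algorithmic Preliminaries

A union of sets does not reveal the order of its terms. We therefore ask how much an unordered collection of $L$ points reveals about the residual of the first one. Proofs are deferred to the Appendix.

**Lemma 3.1.** *Let $Z_1,\dots,Z_L$ be i.i.d., or drawn uniformly without replacement from a finite list. Let $m_g=\mathbb E\phi_g(Z_1)$. For every symmetric function $h$ with values in $[0,1]$,*
$$\mathbb E[h(Z_1,\dots,Z_L)\,\phi_g(Z_1)]\ \le\ \mathbb E\Big[\Big(\frac1L\sum_{j=1}^L\phi_g(Z_j)\Big)_+\Big]\ \le\ (m_g)_++\frac1{4\sqrt L}.$$

The $1/\sqrt L$ term arises because an unusually large number of misses in the collection is evidence against $Z_1$. We can weaken this evidence by giving the decoys a hidden random bias in every group at once. For $\theta\in\mathbb R^d$, let
$$w_\theta(z)=1+\mathrm{clip}_{[-1/2,\,1/2]}\big(\langle\theta,\phi(z)\rangle\big),\qquad \sigma^2=\frac1{8t\ln(2L)} .\tag{2}$$

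**Lemma 3.2.** *Let $U$ be a distribution on a finite list of points, let $m_g=\mathbb E_U\phi_g$, and let $L\ge2$. Draw $Z_1\sim U$ and $\theta\sim\mathcal N(0,\sigma^2I_d)$ independently. Given these, draw $Z_2,\dots,Z_L$ i.i.d. from $U_\theta\propto w_\theta U$. For every symmetric function $h$ with values in $[0,1]$,*
$$\mathbb E[h(Z_1,\dots,Z_L)\,\phi_g(Z_1)]\ \le\ (m_g)_++\frac{4\sqrt{t\ln(2L)}}{L}.$$

It matters that the tilt is linear. Differentiating $\prod_j w_\theta(Z_j)$ in $\theta_g$ removes the tilt from one point and multiplies by that point's residual. This gives $L$ copies of the quantity we want to bound. Integration by parts then moves the derivative onto the Gaussian density.

### 3.2 `DecoyMVP`: Obtaining Set-Conditional Multivalid Coverage

> **Algorithm 1:** `DecoyMVP`$(B,\mathcal G,L,z_1,\dots,z_n,x)$
>
> Choose indices $i_2,\dots,i_L\in[n]$ in one of two modes.
>
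> - *Uniform:* draw them uniformly without replacement.
> - *Tilted:* draw $\theta\sim\mathcal N(0,\sigma^2I_d)$. Then draw them independently, with probabilities proportional to $w_\theta(z_i)$.
>
> Output $C=B(x)\cup B(x_{i_2})\cup\dots\cup B(x_{i_L})$.

**Theorem 3.1.** *Let $z_1,\dots,z_{n+1}$ be exchangeable, and let $2\le L\le n+1$. For every base predictor and every $g\in\mathcal G$, Algorithm 1 satisfies the following.*

1. *In uniform mode, $\mathbb E|C|\le L\,\mathbb E|B(x)|$ and*
$$\mathrm{Err}(g)\le\Delta_g+\frac1{4\sqrt L}.$$
2. *In tilted mode, $\mathbb E|C|\le 3L\,\mathbb E|B(x)|$ and*
$$\mathrm{Err}(g)\le\Delta_g+\frac{4\sqrt{t\ln(2L)}}{L}+\frac{3L}{n+1}.$$

For an end-to-end guarantee we take the base predictor from `BatchGCP`. That algorithm minimizes the empirical pinball loss at level $q$ over functions $f_\beta=f_0+\sum_g\beta_g\,g$, where $f_0$ is fixed, and sets $B(x)=\{y:s(x,y)\le f_\beta(x)\}$.

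**Corollary 3.1.** *Fix any score and any $\varepsilon\le1/2$. There is a polynomial-time procedure that uses $O((d+\ln(1/\varepsilon))/\varepsilon^2)$ labeled points, exchangeable with the test point, and has $\mathrm{Err}(g)\le\varepsilon$ for every $g\in\mathcal G$. Its expected size exceeds that of its `BatchGCP` base predictor by a factor*
$$O\Big(\min\Big\{\frac1{\varepsilon^2},\ \frac{\sqrt{t\ln(1/\varepsilon)}}{\varepsilon}\Big\}\Big).$$

Uniform decoys need no labels, so the points of a test batch can serve as decoys for one another. The guarantee then holds against an analyst who inspects all the reports together.

**Corollary 3.2.** *Fix $B$. Split $M$ i.i.d. test points into predetermined blocks of size $L$, and give each point the union $C_i$ of the base sets in its block. Fix $g$, and let $\widehat S\subseteq[M]$ be any function of $(C_i,g(x_i))_{i\le M}$. Then*
$$\frac1M\,\mathbb E\sum_{i\in\widehat S}g(x_i)\,(q-\mathbf 1[y_i\in C_i])\ \le\ (\mathbb E\phi_g)_++\frac1{4\sqrt L}.$$

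**Remark 3.1.** The union is smaller when the decoys resemble the test point. Fix a partition $A_1,\dots,A_N$ of $\mathcal X$ and draw uniform decoys from the test point's cell, reporting $B(x)$ if there are too few. Cells containing fewer than $L$ of the $n+1$ points hold at most $NL$ points in total. Applying the proof of Theorem 3.1 within each remaining cell gives
$$\mathrm{Err}(g)\le\sum_j\Delta_{g\cap A_j}+\frac1{4\sqrt L}+\frac{NL}{n+1}.$$
The size factor is still at most $L$, and it is close to one when the base sets within each cell nearly coincide.

### 3.3 `DecoyCP`: Obtaining the Exact Trade-off

Now let $\mathcal X$ be the only group, and write $\mathrm{Err}$ for its error. Fix $\alpha_0\in(0,\alpha]$, and define $\lambda\ge1$ and $\varepsilon_L$ by (1).

> **Algorithm 2:** `DecoyCP`$(B,\alpha_0,L,z_1,\dots,z_n,x)$
>
> If the calibration set has fewer than $L-1$ hits or fewer than $L-1$ misses, output $B(x)$.
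>
> Otherwise draw $a\in\{0,\dots,L-1\}$ with probability $\pi(a)\propto\lambda^a$.
>
> Choose $a$ hits and $L-1-a$ misses uniformly without replacement.
>
> Output the union of their base sets with $B(x)$.

**Theorem 3.2.** *Let $z_1,\dots,z_{n+1}$ be exchangeable, and let $\hat\alpha$ be the fraction of misses among them. Algorithm 2 has $|C|\le L\sup_x|B(x)|$ and*
$$\mathrm{Err}\ \le\ \varepsilon_L+\mathbb E(\hat\alpha-\alpha_0)_++\frac L{n+1}.$$

For i.i.d. data with base coverage at least $1-\alpha_0$, the last two terms vanish as $n\to\infty$. For example, with $q=0.9$ and $\alpha_0=0.01$ we have $\lambda=11$. One decoy then lowers the limiting error bound from $9\cdot10^{-3}$ to $7.5\cdot10^{-4}$, and two lower it to $6.8\cdot10^{-5}$.

## 4 Lower Bounds

Both lower bounds use one family of instances. Let $\mathcal X=\{0,1\}^d\times[k]$, and let the groups be the $d$ bits. The label space consists of a copy of $\mathcal X$ and $k$ further *noise* labels. The base predictor is $B(x)=\{x\}$.

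Under the distribution $P^\circ$, the feature $x$ is uniform. The label equals $x$ with probability $1-\alpha_0$ and is otherwise a uniform noise label. Thus $B$ has size one and coverage exactly $1-\alpha_0$ at every $x$. We show that small sets on this one distribution force error on another.

**Theorem 4.1.** *There is a universal constant $c>0$ with the following property. Let $\alpha_0=\alpha$, fix $n,d,L\ge1$ and $\eta>0$, and let $k$ be large enough. Suppose a procedure with $n$ i.i.d. calibration points has $\mathbb E|C|\le L$ under $P^\circ$. Then there is a distribution under which $B$ has coverage within $\eta$ of $q$ on every group, and yet*
$$\max_g\mathrm{Err}(g)\ \ge\ c\,q(1-q)\min\Big\{\frac1{\sqrt L},\ \frac1L\sqrt{\frac d{\ln(2n)}}\Big\}.$$
*If the procedure ignores the calibration labels, the bound improves to $c\,q(1-q)/\sqrt L$.*

This holds for arbitrary procedures. For fixed $q$ and $n$ polynomial in $d$ and $1/\varepsilon$, error $\varepsilon$ therefore needs a size factor $\widetilde\Omega(\min\{\varepsilon^{-2},\sqrt d/\varepsilon\})$, matching Corollary 3.1. The last sentence of the theorem shows that the improvement from tilting is impossible without labels.

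**Theorem 4.2.** *Take the instance with no group bits, so that $\mathcal X=[k]$ is the only group. Fix $\alpha_0\in(0,\alpha]$, integers $n,L\ge1$ and $\eta>0$, and let $k$ be large enough. Suppose a procedure with $n$ i.i.d. calibration points always outputs a superset of $B(x)$, and has $\mathbb E|C|\le L$ under $P^\circ$. Then there is a distribution under which $B$ has coverage within $\eta$ of $1-\alpha_0$ and $\mathrm{Err}\ge\varepsilon_L-\eta$.*

## 5 Training-Conditional Guarantees

A user who knows the calibration set can recognize decoys drawn from it. Corollary 3.2 avoids this by using fresh points. We now determine what is possible when the predictor is fixed after $n$ examples and sees only one test point at a time.

In this section $\mathcal Y$ is finite and $\mathcal X$ is the only group. A procedure maps a sample $D$ to a randomized predictor $K_D$, which reports $c$ on input $x$ with probability $K_D(c\mid x)$. The error of a fixed predictor $K$ under $P$ is
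$$\mathrm{Err}_P(K)=\sum_{c\subseteq\mathcal Y}\Big(\mathbb E_P\big[K(c\mid x)\,(q-\mathbf 1[y\in c])\big]\Big)_+ .$$

**Definition 5.1.** A procedure is *training-conditionally $\varepsilon$-valid* if $\mathbb E_{D\sim P^n}\mathrm{Err}_P(K_D)\le\varepsilon$ for every $P$.

A PAC guarantee of error $\varepsilon$ with probability $1-\delta$ implies this property with $\varepsilon+\delta$.

**Definition 5.2.** An *$N$-cell predictor* consists of fixed sets $c_1,\dots,c_N$ and a randomized map from $x$ to a pair $(J,C)$, with $J\in\{0,\dots,N\}$. If $J\ge1$ then $C=c_J$. If $J=0$ then $C$ is unrestricted. Its *certified error* under $P$ is
$$\mathrm{Cert}_P=\sum_{j=1}^N\Big(\mathbb E\big[\mathbf 1[J=j]\,(q-\mathbf 1[y\in C])\big]\Big)_++q\Pr[J=0,\ y\notin C].$$

Hits may offset misses within each of the $N$ cells, but not elsewhere. Since $u\mapsto u_+$ is subadditive, $\mathrm{Err}_P\le\mathrm{Cert}_P$.

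**Theorem 5.1.** *There is a universal constant $A$ such that the following hold for every distribution $P$ and all $\varepsilon,\gamma\in(0,1)$.*

1. *Take any training-conditionally $\varepsilon$-valid procedure with $n$ examples. There is an $N$-cell predictor with $N\le An^2/\gamma^4$ and $\mathrm{Cert}_P\le\varepsilon+\gamma$ whose expected size under $P$ is at most that of the procedure.*
2. *Take any $N$-cell predictor with $N\ge1$ and $\mathrm{Cert}_P\le\varepsilon-\gamma$, and let $0<\delta\le\varepsilon$. If $n\ge A\sqrt N\ln(2/\delta)/\gamma^2$, there is a training-conditionally $\varepsilon$-valid procedure that, under $P$, outputs this predictor with probability at least $1-\delta$.*

Part 2 describes a procedure that is given a model $P$, is valid whether or not the model is right, and is efficient when it is. Part 1 says that even a correct model permits nothing better, up to the dependence on $\gamma$ and $\delta$.

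**Corollary 5.1.** *Fix $q$, let $\varepsilon=q(1-q)/2$, and fix $L\ge1+\lceil1/(4\varepsilon^2)\rceil$. There is an integer $r=O_q(L)$ such that, for every $s\ge1$, some distribution $P$ with $rs$ labels has the following properties.*

1. *Some predictor with sets of size $s$ has coverage exactly $q$ at every $x$.*
2. *Some procedure has $\mathrm{Err}\le\varepsilon$ under every i.i.d. distribution and $\mathbb E|C|\le Ls$ under $P$, using a number of examples that does not depend on $s$.*
3. *Every training-conditionally $\varepsilon$-valid procedure with $\mathbb E|C|\le Ls$ under $P$ uses $\Omega_q(2^{s/2})$ examples.*

## A Missing Details from Section 3

### A.1 Missing Details from Section 3.1

**Proof of Lemma 3.1.** Let $\bar\phi=\frac1L\sum_j\phi_g(Z_j)$. By exchangeability and the symmetry of $h$,
$$\mathbb E[h\,\phi_g(Z_1)]=\mathbb E[h\,\bar\phi]\le\mathbb E\bar\phi_+\le(m_g)_++\tfrac12\mathbb E|\bar\phi-m_g| .$$
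The residual lies in an interval of length one. Hence $\mathrm{Var}(\bar\phi)\le1/(4L)$ under either sampling scheme. ∎

**Proof of Lemma 3.2.** Define
$$W(\theta)=\mathbb E_Uw_\theta\in[\tfrac12,\tfrac32],\qquad H(\theta)=\mathbb E_{U_\theta^L}h\in[0,1].$$
Both functions are Lipschitz, and they are differentiable off finitely many hyperplanes. We have
$$W^LH=\mathbb E_{U^L}\Big[h\prod_{j=1}^Lw_\theta(Z_j)\Big].$$
Differentiate in $\theta_g$. The $L$ terms on the right are equal, since $h$ is symmetric. Dividing by $LW^{L-1}$ normalizes the weights on $Z_2,\dots,Z_L$. So in the experiment of the lemma, for almost every $\theta$,
$$\mathbb E[h\,\partial_gw_\theta(Z_1)\mid\theta]=H\,\partial_gW+\frac WL\,\partial_gH=\Big(1-\frac1L\Big)H\,\partial_gW+\frac1L\,\partial_g(WH).\tag{3}$$

For each $z$, we have $\partial_gw_\theta(z)=\phi_g(z)\,\mathbf 1[|\langle\theta,\phi(z)\rangle|<1/2]$ almost everywhere. The Gaussian $\langle\theta,\phi(z)\rangle$ has variance at most $\sigma^2t$, so (2) gives
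$$\mathbb E_\theta|\partial_gw_\theta(z)-\phi_g(z)|\le2e^{-1/(8\sigma^2t)}=1/L .$$
Thus the expectation of the left side of (3) is at least $\mathbb E[h\,\phi_g(Z_1)]-1/L$. The same estimate gives $\mathbb E[H\,\partial_gW]\le(m_g)_++1/L$.

Finally, Gaussian integration by parts and $0\le WH\le3/2$ give
$$\mathbb E\,\partial_g(WH)=\frac{\mathbb E[\theta_gWH]}{\sigma^2}\le\frac3{2\sigma\sqrt{2\pi}}\le1.7\sqrt{t\ln(2L)} .$$
Altogether,
$$\mathbb E[h\,\phi_g(Z_1)]\le(m_g)_++\frac{2+1.7\sqrt{t\ln(2L)}}L .$$
The claim follows because $t\ln(2L)\ge1$. ∎

### A.2 Missing Details from Section 3.2

**Proof of Theorem 3.1.** An independent uniform permutation does not change the law of exchangeable data. We may therefore fix a list of $n+1$ points, present it in uniformly random order, and average over lists at the end. Repeated points are distinguished by their indices. Let $I$ be the index of the test point and $U$ the uniform distribution on the list. The average over lists of $(\mathbb E_U\phi_g)_+$ is $\Delta_g$.

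Since $C\supseteq B(x)$, we have $g(x)(q-\mathbf 1[y\in C])\le\phi_g(z_I)$. For any selection rule, $h(C)$ is a symmetric function of the test index and the $L-1$ decoy indices.

In uniform mode these $L$ indices are a uniform sample without replacement, so Lemma 3.1 applies.

For tilted mode, start from the experiment of Lemma 3.2 with $Z_1=z_I$. Redraw any decoy whose index equals $I$ until it differs. This produces exactly the law of the algorithm. Each original decoy equals $I$ with probability at most $3/(n+1)$. So the two experiments differ with probability at most $3L/(n+1)$, and then $h\,\phi_g(z_I)$ changes by at most one.

For the size bounds, the size of a union is at most the sum of the sizes. Given the data, a decoy equals any particular calibration point with probability $1/n$ in uniform mode, and at most $3/n$ in tilted mode. By exchangeability, $\mathbb E|B(x_i)|=\mathbb E|B(x)|$. ∎

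**Proof of Corollary 3.1.** Fit `BatchGCP` on $n+1$ points, and use $n$ further points for calibration. Given the fitting points, the calibration and test points are exchangeable, so Theorem 3.1 applies conditionally.

At a minimizer, the right derivative of the pinball loss in $\beta_g$ is nonnegative. This derivative is the average of $g(x)(\mathbf 1[s(x,y)\le f_\beta(x)]-q)$ over the fitting points. Hence the average of $\phi_g$ over those points is at most zero. It follows that $\mathbb E\Delta_g$ is at most the expected supremum over $\beta$ of the absolute difference between the averages of $g(x)(q-\mathbf 1[s(x,y)\le f_\beta(x)])$ on the two halves of the data.

Swapping the $i$th points of the two halves preserves the joint law. So this supremum is bounded in expectation by twice a Rademacher average. The sets $\{s\le f_\beta\}$ form a class of halfspaces of VC dimension at most $d+1$. A class of VC dimension $v$ has Rademacher average $O(\sqrt{v/n})$ on any $n$ points (Devroye and Lugosi, 2001, Chapters 3–4). Thus $\mathbb E\Delta_g=O(\sqrt{d/n})$.

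Let $L'=\lceil A'\sqrt{t\ln(1/\varepsilon)}/\varepsilon\rceil$ for a large constant $A'$. If $L'\le\varepsilon^{-2}$, use tilted mode with $L=L'$. In this case $\ln(2L)\le3\ln(1/\varepsilon)$ and $L=O((d+\ln(1/\varepsilon))/\varepsilon)$. Otherwise use uniform mode with $L=\lceil\varepsilon^{-2}\rceil$. In both cases, taking $n$ to be a large multiple of $(d+\ln(1/\varepsilon))/\varepsilon^2$ makes each error term at most $\varepsilon/3$.

The fit is a linear program, and the output is represented by its $L$ base sets. ∎

**Proof of Corollary 3.2.** Condition on the multiset of points in each block and on all the bits $g(x_i)$. This fixes the reported sets and $\widehat S$. Within a block, the members of $g$ remain exchangeable and so have equal expected residuals. The block therefore contributes at most the positive part of its total residual. Apply the second inequality of Lemma 3.1 to each block. ∎

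### A.3 Missing Details from Section 3.3

**Proof of Theorem 3.2.** Fix the list as in the proof of Theorem 3.1. If it has fewer than $L$ misses, the error is at most $q\hat\alpha\le L/(n+1)$. If it has fewer than $L$ hits, the error is at most
$$q\le1-\alpha_0\le\hat\alpha-\alpha_0+L/(n+1).$$

Otherwise the algorithm always has enough decoys. Let $T$ be the set of the $L$ indices used, including the test index, and let $a$ be the number of hits in $T$. Given $a$ and whether the test point is a hit, $T$ is uniform among index sets with $a$ hits and $L-a$ misses. So, given $a$, the set $T$ is independent of whether the test point is a hit.

Put $\pi(-1)=\pi(L)=0$. The test point is a miss and $T$ has $a$ hits with probability $\hat\alpha\,\pi(a)$. It is a hit and $T$ has $a$ hits with probability $(1-\hat\alpha)\,\pi(a-1)$. Since $C$ is a function of $T$, the error is at most
$$\sum_{a=0}^L\big(q\,\hat\alpha\,\pi(a)-\alpha(1-\hat\alpha)\,\pi(a-1)\big)_+ .$$
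This expression is nondecreasing and 1-Lipschitz in $\hat\alpha$. At $\hat\alpha=\alpha_0$, the terms with $a\ge1$ vanish by the choice of $\lambda$. The remaining term is $q\alpha_0\pi(0)=\varepsilon_L$. ∎

## B Missing Details from Section 4

### B.1 The Hard Distributions

Declare each $u\in\mathcal X$ a miss independently with probability $\alpha_0$, and a hit otherwise. Call this assignment of types $\tau$. Under $P_\tau$, the feature $x$ is uniform. The label is $x$ if $x$ is a hit, and a uniform noise label if $x$ is a miss. Let $\psi(u)=q$ for a miss and $\psi(u)=-\alpha$ for a hit.

We draw $\tau$ and then draw all the data from $P_\tau$. Below, $o(1)$ refers to $k\to\infty$ and is uniform over procedures.

Let $F$ be the event that the $n+1$ feature vectors have distinct coordinates in $[k]$. Then $\Pr[F]=1-o(1)$, and two facts hold on $F$.

- The data and the output have the same law as under $P^\circ$.
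- Given all the features, the calibration labels and the procedure's randomness, the types of all points outside the calibration set are independent and have their prior law. This includes the type of $x$.

By the first fact, the probability that $F$ holds and $y$ is a noise label lying in $C$ is at most $L/k$.

Set $\zeta=\psi(x)$ if $x\in C$, and $\zeta=q$ otherwise. Then $q-\mathbf 1[y\in C]=\zeta$ unless $y$ is a noise label lying in $C$. So for any selection rules $h_\tau$,
$$\mathbb E_\tau\,\mathrm{Err}_\tau(g)\ \ge\ \mathbb E[\mathbf 1_F\,h_\tau(C)\,g(x)\,\zeta]-o(1),\tag{4}$$
where $\mathrm{Err}_\tau$ denotes the error under $P_\tau$.

With probability $1-o(1)$ over $\tau$, the coverage of $B$ is within $\eta$ of $1-\alpha_0$ on every group. Since errors lie in $[0,1]$, it suffices in both theorems to bound the right side of (4) from below.

### B.2 Proof of Theorem 4.1

Here $\alpha_0=\alpha$, so each $\psi(u)$ has mean zero. Let $\xi(u)=(2g(u)-1)_{g\in\mathcal G}\in\{\pm1\}^d$, and define
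$$S=\sum_{u\in C\cap\mathcal X}\psi(u)\,\xi(u),\qquad S'=\sum_{u\in(C\cap\mathcal X)\setminus\{x\}}\psi(u)\,\xi(u).$$
The vector $S$ is a function of $C$ and $\tau$. We show that $S'$ is too short to mask the test point in most coordinates.

**(1) Bounding $S'$.** Condition on $F$. By Markov's inequality, $|C|\le20L$ except with probability $1/20+o(1)$. Split $S'$ into the terms from calibration points and the remaining terms.

The remaining terms are conditionally independent and centered, so their sum has conditional expected squared norm at most $d|C|$. Its squared norm therefore exceeds $20d|C|$ with probability at most $1/20$.

The vectors $\xi$ of the calibration points are independent, uniform, and independent of the types. For a fixed set of $j$ calibration points and a fixed unit vector $v$, Hoeffding's inequality gives
$$\Pr\Big[\Big\langle v,\sum\psi(u)\xi(u)\Big\rangle>b\Big]\le e^{-b^2/(2j)} .$$
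Take $b^2=2j(d\ln5+j\ln(2n)+\ln20)$. Apply a union bound over a $1/2$-net of the sphere with at most $5^d$ points, over the at most $n^j$ subsets, and over $j\ge1$. Except with probability $1/20$, every sum over $j$ calibration points has norm at most $2b$.

Hence, with probability at least $17/20-o(1)$,
$$\|S'\|_2^2\le A_1\big(dL+L^2\ln(2n)\big)$$
for a universal constant $A_1$. Let
$$R=1+\sqrt{10A_1\big(L+L^2\ln(2n)/d\big)} .$$
On this event, at most $d/10$ coordinates have $|S'_g|>R-1$. Since $\Pr[g(x)=1]=1/2$,
$$\frac1d\sum_g\Pr\big[F,\ g(x)=1,\ |S'_g|\le R-1\big]\ \ge\ \frac12-\frac1{10}-\frac3{20}-o(1)=\frac14-o(1).\tag{5}$$

**(2) The selection rule.** For group $g$, take $h_\tau(C)=\rho(S_g)$, where
$$\rho(v)=\tfrac34+\tfrac14\,\mathrm{clip}_{[-1,1]}(v/R).$$
On $F\cap\{g(x)=1\}$, condition on the features, the output $C$, and all types other than that of $x$.

If $x\in C$, then $S_g=S'_g+\psi(x)$, and the conditional expectation of $h_\tau(C)\zeta$ is
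$$q\alpha\big(\rho(S'_g+q)-\rho(S'_g-\alpha)\big)\ \ge\ \frac{q\alpha}{4R}\,\mathbf 1[|S'_g|\le R-1].$$
If $x\notin C$, then $h_\tau(C)\zeta\ge q/2$, which is larger still. By (4) and (5),
$$\frac1d\sum_g\mathbb E_\tau\,\mathrm{Err}_\tau(g)\ge\frac{q\alpha}{16R}-o(1).$$
This proves the first claim.

If the procedure ignores the labels, all types are independent of $(x,C)$. Every term of $S'$ can then be treated as a remaining term in step (1), and we may take $R=O(\sqrt L)$. ∎

### B.3 Proof of Theorem 4.2

Now $x\in C$ always, so $\zeta=\psi(x)$. For $\ell\ge1$ and $0\le a\le\ell-1$, let $p_{\ell,a}$ be the probability that $F$ holds, $|C\cap\mathcal X|=\ell$, and exactly $a$ points of $(C\cap\mathcal X)\setminus\{x\}$ are hits. Set $p_{\ell,-1}=0$.

Consider the event that $C\cap\mathcal X$ has $\ell$ points, of which $a$ are hits. It depends only on $C$ and $\tau$. On $F$, the type of $x$ is independent of $C$ and of the other types. So selecting this event contributes to (4) the amount
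$$q\alpha_0\,p_{\ell,a}-\alpha(1-\alpha_0)\,p_{\ell,a-1}=q\alpha_0\,(p_{\ell,a}-\lambda p_{\ell,a-1}).$$
Select the pairs $(\ell,a)$ for which this is positive, and put $v_{\ell,a}=(p_{\ell,a}-\lambda p_{\ell,a-1})_+$. By induction, $p_{\ell,a}\le\sum_{b\le a}\lambda^{a-b}v_{\ell,b}$. Therefore
$$\sum_ap_{\ell,a}\le(1+\lambda+\dots+\lambda^{\ell-1})\sum_av_{\ell,a}.$$
The right side of (4) is thus at least
$$\sum_\ell\varepsilon_\ell\sum_ap_{\ell,a}-o(1)=\mathbb E_{P^\circ}\big[\varepsilon_{|C\cap\mathcal X|}\big]-o(1).$$

If $\lambda=1$, then $\varepsilon_\ell=q\alpha_0/\ell$. If $\lambda>1$, then $\varepsilon_\ell=q\alpha_0(\lambda-1)\sum_{j\ge1}\lambda^{-j\ell}$. In both cases $\varepsilon_\ell$ is convex and decreasing in real $\ell\ge1$. Jensen's inequality gives the lower bound $\varepsilon_L-o(1)$. ∎

## C Missing Details from Section 5

### C.1 Proof of Theorem 5.1, Part 1

We obtain certified error $\varepsilon+5\gamma$. Rescaling $\gamma$ then gives the statement. Any randomness used in training is included in expectations over $D$.

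**(1) Validity on an independent finite population.** Let $m=\lceil n^2/\gamma\rceil$. Draw $n+m$ points from $P$, and let $P'$ be their empirical distribution. Draw $D$ from $P'$ by sampling $n$ indices with replacement. Validity under each $P'$ gives $\mathbb E\,\mathrm{Err}_{P'}(K_D)\le\varepsilon$.

The indices are distinct except with probability at most $\gamma$. Given that they are distinct, $D$ and the $m$ unused points are independent i.i.d. samples from $P$. Let $P_m$ be the empirical distribution of the unused points.

The map $Q\mapsto\mathrm{Err}_Q(K)$ is a supremum of expectations of functions with values in $[q-1,q]$, so it is 1-Lipschitz in total variation. The distance between $P'$ and $P_m$ is at most $\gamma$. Hence, for independent $D\sim P^n$ and $P_m$,
$$\mathbb E\,\mathrm{Err}_{P_m}(K_D)\le\varepsilon+2\gamma .\tag{6}$$

**(2) Separating the reports that identify their input.** Fix a predictor $K$, and let $\nu(c)=\mathbb E_PK(c\mid x)$. Discard the sets with $\nu(c)=0$. Put $\kappa_c(x)=K(c\mid x)/\nu(c)$, so that $\mathbb E\kappa_c=1$. Call $x$ *heavy* for $c$ if $\kappa_c(x)>m/\gamma$, and *light* otherwise. Let $e_c=q-\mathbf 1[y\in c]$, and define
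$$a_c=\mathbb E[\kappa_c\,e_c\,;\ \text{light}],\qquad b_c=\mathbb E[\kappa_c\,(e_c)_+\,;\ \text{heavy}].$$

We have $\mathrm{Err}_{P_m}(K)=\sum_c\nu(c)(T_c)_+$, where $T_c$ is the average of $\kappa_ce_c$ over the $m$ points. Fix $c$. By Markov's inequality, the probability $p$ of being heavy is at most $\gamma/m$. Let $E_0$ be the event that no point is heavy, and $E_i$ the event that point $i$ is the only heavy one.

Jensen's inequality gives
$$\mathbb E[(T_c)_+;E_0]\ge\big(\mathbb E[T_c;E_0]\big)_+=(1-p)^{m-1}(a_c)_+ .$$
On $E_i$ we use
$$(T_c)_+\ge\frac1m\kappa_c(x_i)\,(q-\mathbf 1[y_i\in c])_+-\frac1m\sum_{j\ne i}\kappa_c(x_j),$$
which gives $\mathbb E[(T_c)_+;E_i]\ge(1-p)^{m-1}b_c/m-p$.

Sum over these disjoint events. Since $(a_c)_++b_c\le1$ and $mp\le\gamma$, we get $\mathbb E(T_c)_+\ge(a_c)_++b_c-2\gamma$. Thus
$$\sum_c\nu(c)\big((a_c)_++b_c\big)\le\mathbb E\,\mathrm{Err}_{P_m}(K)+2\gamma .\tag{7}$$

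**(3) Compressing the light reports.** We use a random codebook, as in channel simulation (Cuff, 2013). Draw $c_1,\dots,c_{N_0}$ i.i.d. from $\nu$, with $N_0=\lceil m/\gamma^3\rceil$. Put
$$u_j(x)=\frac{\kappa_{c_j}(x)\,\mathbf 1[x\text{ is light for }c_j]}{N_0},\qquad u(x)=\sum_ju_j(x).$$
Let $\ell(x)$ be the probability that $K$ reports a set for which $x$ is light. Over the draw of the codebook, $u(x)$ has mean $\ell(x)$ and variance at most $(m/\gamma)/N_0\le\gamma^2$.

Define an $N_0$-cell predictor as follows. On input $x$:

- report each $c$ for which $x$ is heavy with probability $K(c\mid x)$, and set $J=0$;
- report $c_j$ with probability $u_j(x)\min\{1,\ell(x)/u(x)\}$ (zero if $u(x)=0$), and set $J=j$;
- with the remaining probability $(\ell(x)-u(x))_+$, report $\emptyset$ and set $J=0$.

The rescaling removes total probability $(u(x)-\ell(x))_+$ from the cells. Hence
$$\mathrm{Cert}_P\le\frac1{N_0}\sum_j(a_{c_j})_++\sum_c\nu(c)\,b_c+\mathbb E_x|u(x)-\ell(x)| .$$
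Averaged over the codebook, this is at most the left side of (7) plus $\gamma$. The averaged size is at most that of $K$.

**(4) Fixing the randomness.** Apply steps (2) and (3) to $K=K_D$ and use (6). We obtain a random $N_0$-cell predictor with mean certified error at most $\varepsilon+5\gamma$ and mean size at most that of the procedure.

The mean of a bounded random vector in $\mathbb R^2$ lies in the convex hull of its values. By Carathéodory's theorem, it is a convex combination of three of them. Mix the three corresponding predictors, keeping their cells distinct. Both certified error and size are linear under this mixing. The result has $3N_0=O(n^2/\gamma^4)$ cells. ∎

### C.2 Proof of Theorem 5.1, Part 2

We use the following result of Valiant and Valiant (2017), amplified by majority vote. For any known distribution $p$ on $M$ outcomes, there is a test using $O(\sqrt M\,\gamma^{-2}\ln(2/\delta))$ samples that accepts $p$, and rejects any $p'$ with $\|p-p'\|_1>\gamma$, each with probability at least $1-\delta$.

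Run the given predictor independently on each calibration point and record $(J,\mathbf 1[y\in C])$, which takes at most $2N+2$ values. Test whether its law equals its law under $P$. Output the predictor if the test accepts. Otherwise output the constant set $\mathcal Y$, which has error zero.

Under $P$, the test accepts with probability at least $1-\delta$. For validity, note that the certified error is a 1-Lipschitz function of the recorded law in $\ell_1$. If the true law is within $\gamma$ of the law under $P$, both possible outputs have error at most $\varepsilon$. If it is not, the expected error is at most $\delta\le\varepsilon$. ∎

### C.3 Proof of Corollary 5.1

Let $r=\lceil A_qL\rceil$, for a large constant $A_q$ depending only on $q$. Let $\mathcal Y=[s]\times[r]$, let $x$ be uniform on $[r]^s$, and let $B(x)=\{(i,x_i):i\in[s]\}$. Given $x$, the label is uniform on $B(x)$ with probability $q$, and uniform on its complement otherwise. This gives Part 1.

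**Part 2.** Estimate the coverage of $B$ from $O(\varepsilon^{-2}\ln(r/\varepsilon))$ examples. By Hoeffding's inequality, the estimate is accurate to within $\varepsilon/4$ except with probability $\min\{\varepsilon,1/r\}$. If it is below $q-\varepsilon/4$, report $\mathcal Y$. Otherwise report the union of $B(x)$ and the base sets of $L_0-1$ further examples, where $L_0=\lceil1/(4\varepsilon^2)\rceil$.

If the true coverage of $B$ is below $q-\varepsilon/2$, we report $\mathcal Y$ with probability at least $1-\varepsilon$, so the error is at most $\varepsilon$. Otherwise Lemma 3.1 bounds the error by $\varepsilon/2+1/(4\sqrt{L_0})\le\varepsilon$. Under $P$, the expected size is at most $L_0s+(1/r)\,rs\le Ls$.

**Part 3.** Consider an $N$-cell predictor with $\mathbb E|C|\le Ls$ and $N+1\le2^s$. Let $i$ be independent and uniform on $[s]$, and set
$$p=\Pr[J\ge1,\ (i,x_i)\in c_J].$$
If $x_i$ were replaced by an independent uniform symbol, this probability would be at most $L/r$. The KL divergence between the two laws of $(i,x_i,J)$ is $\frac1s\sum_iI(x_i;J)$. Since the coordinates of $x$ are independent, it is at most $\ln(N+1)/s\le\ln2$. Data processing therefore gives
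$$p\ln(r/L)-\ln2\le\ln2 .$$

Next, $\Pr[J\ge1,\ y\in C\cap B(x)]=qp$, and $\Pr[y\in C\setminus B(x)]\le L/(r-1)$. Also $\Pr[J=0,\ y\notin B(x)]=\alpha\Pr[J=0]$. Consequently
$$\mathrm{Cert}_P\ \ge\ q\Pr[J\ge1]-qp+q\alpha\Pr[J=0]-\frac L{r-1}\ \ge\ q\alpha-\frac{2\ln2}{\ln(r/L)}-\frac L{r-1}.$$
For $A_q$ large enough, this is at least $\frac34q\alpha$.

Now apply Part 1 of Theorem 5.1 with $\gamma=q\alpha/5$. A valid procedure with $n$ examples and expected size at most $Ls$ yields a predictor with $N=O_q(n^2)$ cells, expected size at most $Ls$, and $\mathrm{Cert}_P\le0.7\,q\alpha$. By the bound above, $N+1>2^s$. Hence $n=\Omega_q(2^{s/2})$. ∎
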